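# Simpler Analyses of Instance-Based Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the theorem of Albert and Aha (1991) that the k-nearest neighbor algorithm IB1 learns concepts of bounded boundary size, under bounded densities, from polynomially many instances. The proof consists of a pigeonhole count and a union bound over pairs of instances. It needs no estimate of the volume of a ribbon around the boundary. This also closes a gap, since the ribbon estimate in the original proof does not follow from the theorem's hypotheses. The same count proves the companion theorem on numeric functions, with a smaller sample size.

## 1 Introduction and Method of Analysis

The classical analyses of the k-nearest neighbor rule describe its behavior in the limit (Cover & Hart, 1967; Stone, 1977). Aha, Kibler, and Albert (1991) studied it in Valiant's (1984) PAC model, and Albert and Aha (1991) extended that study to every $k$ and every dimension $d$. Their main theorem concerns concepts whose boundary has size less than $L$, under densities bounded by $B$.

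Their proof has two stages. The first shows that a sample covers most of the instance space. It sorts the cells of a grid into heavy and light, bounds the chance of missing a heavy cell, and repeats the experiment $k$ times. The simplest later treatments known to us estimate the expected mass of the missed cells instead (Berend & Kontorovich, 2012; Shalev-Shwartz & Ben-David, 2014, Chapter 19), adding a Chernoff bound when $k>1$.

The second stage confines the remaining errors to the ribbon of points within $\alpha$ of the boundary, and takes this ribbon to have volume less than $2L\alpha$. That estimate can fail. Finitely many tiny discs, of arbitrarily small total perimeter, can have the whole unit square as their ribbon. The closest later analyses do not fill this gap directly. Chaudhuri and Dasgupta (2014) bound the error by the mass of an effective boundary, which must still be estimated. Hu, Green, and Tibshirani (2022) treat functions of bounded variation, but assume a density that is also bounded from below.

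Our proof uses no ribbon. Covering the space at scale $\alpha$ takes about $\alpha^{-d}$ training instances. It takes at least about $\alpha^{-d-1}$ of them before *any* instance of the wrong class is likely to fall within $\alpha$ of a test instance. We choose $\alpha$ so that the sample size lies between these two numbers. The argument involves no binomial probabilities and treats all $k$ at once.

Both ingredients have precedents, which are credited in Section 2. The contribution here is the observation that they suffice for the theorem, which we have not found in the literature.

Throughout, $x_1,\dots,x_N$ are noise-free training instances, $N\ge k$, and $x_0$ is a test instance. All are drawn independently from a distribution $\mu$ on $[0,1]^d$. Any bounded instance space can be rescaled to fit in this cube, which changes $L$ and $B$ by constant factors. We write $c$ for the indicator function of the target concept $C$, and $C'$ for the concept that IB1 produces. The *error* is $\mathrm{err}=\mu(C\triangle C')$.

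**Definition 1.1** *Fix $d$ and $k$. IB1* polynomially learns *a class $\mathcal C$ with respect to a class of distributions $\mathcal P$ if there is a polynomial $p$ such that $\Pr(\mathrm{err}\ge\epsilon)\le\delta$ for all $C\in\mathcal C$, $\mu\in\mathcal P$, $0<\epsilon,\delta<1$, and $N\ge p(\frac1\epsilon,\frac1\delta)$.*

IB1 runs in time polynomial in $N$, so only the sample size is at issue. We use just two of its properties:

- When the $k$ nearest neighbors agree on a class, it predicts that class.
- Its numeric prediction is a weighted average of their values.

Majority and similarity-weighted votes are therefore both included, however ties are broken.

## 2 Coverage and Crossing Lemmas

This section proves one lemma for each of the two sample sizes compared above. For $\alpha>0$, cut the unit cube into

$$M=M(\alpha)=\left(\lfloor \sqrt d/\alpha\rfloor+1\right)^d$$

equal cubical cells. Each has diameter less than $\alpha$.

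**Definition 2.1** *The* uncovered set $U_n$ *consists of the points that have fewer than $k$ of $x_1,\dots,x_n$ at distance less than $\alpha$. Its probability is $u_n=\mu(U_n)$.*

The main theorem needs only part (a) of the first lemma. Part (b) supplies sample sizes that are logarithmic in $1/\delta$.

**Lemma 2.1** *For every distribution $\mu$:*

*(a) $\mathbb E\,u_N\le kM/N$.*

*(b) For $0<\gamma,\delta<1$, we have $\Pr(u_N\ge\gamma)\le\delta$ whenever*

$$N\ \ge\ N_0(\alpha,\gamma,\delta)=\frac{kM\ln4+2\ln(1/\delta)}{\gamma}.$$

**Proof 2.1** Let $I_n=1$ if $x_n\in U_{n-1}$, and $I_n=0$ otherwise. Once a cell has received $k$ instances, none of its points is uncovered. Hence

$$I_1+\dots+I_N\le kM .$$

Given the earlier instances, $I_n$ has mean $u_{n-1}$. Since $u_{n-1}\ge u_N$, taking expectations proves (a).

For (b), the conditional mean of $2^{-I_n}e^{u_{n-1}/2}$ is $(1-u_{n-1}/2)\,e^{u_{n-1}/2}\le1$. The product of these $N$ factors therefore has mean at most 1. It is also at least $2^{-kM}e^{Nu_N/2}$. Markov's inequality gives $\Pr(u_N\ge\gamma)\le2^{kM}e^{-N\gamma/2}\le\delta$. ■

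Counting the instances that land far from their predecessors is familiar from online analyses (Kulkarni & Posner, 1995; Dasgupta & So, 2024). For $k=1$, Maurer (2022) relates this count to the uncovered mass by a martingale argument.

For the conclusion of (b), Albert and Aha require

$$N\ \ge\ \frac{kM}{\gamma}\,\ln\frac{M}{1-\sqrt[k]{1-\delta}}. \tag{1}$$

Since $1-\sqrt[k]{1-\delta}\le\delta$, their bound is at least $N_0$ whenever $M\ge4$, which is automatic for $d\ge2$ and $\alpha<1$. Part (b) also removes the factor $\ln M$.

The second lemma concerns pairs of instances on opposite sides of the boundary $\partial C$. The *area* of a boundary means its $(d-1)$-dimensional Hausdorff measure, which is length when $d=2$. We use only that area is additive and does not increase under orthogonal projection.

**Definition 2.2** *Two points $x$ and $y$* conflict *if $|x-y|<\alpha$ and $c(x)\ne c(y)$.*

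**Lemma 2.2** *If $\partial C$ has area at most $L$, then for every vector $h$,*

$$\mathrm{vol}\{x: c(x)\ne c(x+h)\}\le L|h|. \tag{2}$$

*If also $\mu$ has density at most $B$, then two independent instances conflict with probability at most $2^dLB^2\alpha^{d+1}$.*

**Proof 2.2** If $c(x)\neq c(x+h)$, the segment from $x$ to $x+h$ meets $\partial C$. So $x$ lies in the set swept out by sliding $\partial C$ along $-h$. Cut $\partial C$ into slices of thickness $\eta$ perpendicular to $h$. A slice of area $a$ sweeps out part of a cylinder with base area at most $a$ and height $|h|+\eta$. Summing over the slices and letting $\eta\to0$ proves (2).

The probability of a conflict is then at most

$$B^2\int_{|h|<\alpha}L|h|\,dh\ \le\ B^2\cdot L\alpha\cdot(2\alpha)^d. \qquad ■$$

Inequality (2) is the standard translation estimate for sets of finite perimeter (Ambrosio, Fusco, & Pallara, 2000). Conflicting pairs have been used to test and to estimate surface area (Kothari, Nayyeri, O'Donnell, & Wu, 2014; García Trillos, Slepčev, & von Brecht, 2016).

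## 3 Convergence Theorems

This section proves the three theorems of Albert and Aha under their original numbers. Theorem 3.2 is the main one, and its proof no longer depends on Theorem 3.1.

### 3.1 Convergence Theorems: Symbolic Prediction

If $x\notin U_N$, its $k$ nearest neighbors are all at distance less than $\alpha$. If IB1 misclassifies $x$, one of them belongs to the other class. Thus:

> (∗) Every misclassified point is uncovered or conflicts with a training instance.

**Definition 3.1** *The* $\alpha$-core *of $C$ consists of its points at distance at least $\alpha$ from the complement of $C$. The* $\alpha$-neighborhood *of $C$ consists of all points within $\alpha$ of $C$. The* $\alpha$-ribbon *is the neighborhood with the core removed.*

**Theorem 3.1** *Let $C$ and $\mu$ be arbitrary, and let $N\ge N_0(\alpha,\gamma,\delta)$. With probability at least $1-\delta$, there is a set of probability less than $\gamma$ outside which $C'$ contains the $\alpha$-core of $C$ and is contained in its $\alpha$-neighborhood.*

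**Proof 3.1** Take the exceptional set to be $U_N$ and apply Lemma 2.1(b). By (∗), a misclassified point outside $U_N$ conflicts with some point, so it lies in the ribbon. ■

**Theorem 3.2** *Let $\mathcal C$ be the class of concepts in $[0,1]^d$ whose boundary has area less than $L$. This includes every finite union of regions bounded by closed hypersurfaces of total area less than $L$. Let $\mathcal P$ be the class of distributions with density at most $B$. For all $d,k\ge1$, IB1 polynomially learns $\mathcal C$ with respect to $\mathcal P$. It suffices that*

$$N\ge\left(\frac{A}{\epsilon\delta}\right)^{2d+1},\qquad\text{where } A=2^d\left(kd^{d/2}+LB^2\right).$$

**Proof 3.2** By (∗), IB1 errs at $x_0$ only if $x_0$ is uncovered or conflicts with one of $x_1,\dots,x_N$. Lemmas 2.1(a) and 2.2 give

$$\mathbb E\,\mathrm{err}\ \le\ \frac{kM}{N}+N\cdot2^dLB^2\alpha^{d+1}. \tag{3}$$

Set $\alpha=N^{-2/(2d+1)}\le1$. Then $M\le(2\sqrt d/\alpha)^d$, so the right side is at most $AN^{-1/(2d+1)}\le\epsilon\delta$. Markov's inequality gives $\Pr(\mathrm{err}\ge\epsilon)\le\delta$. ■

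This proves the theorem in full, with a sample size that is also polynomial in $L$, $B$, and $k$. The original proof ends with a more favorable expression, namely (1) with $\gamma=\epsilon/2$ and $\alpha=\epsilon/(4LB)$. Three comments explain the difference. None is needed for the theorem.

**First, nothing is lost where the original argument is valid.** Suppose that the ribbon at $\alpha=\epsilon/(4LB)$ does have volume at most $2L\alpha$. Its probability is then at most $\epsilon/2$. By Theorem 3.1, $N_0(\alpha,\epsilon/2,\delta)$ instances suffice, which improves on the original expression as described in Section 2.

**Second, without such an assumption the original expression is false.** Take $k=1$, $\epsilon=\delta=\frac12$, and $d$ large. Cut the cube into $K=d^{2d}$ subcubes of side $d^{-2}$. At the center of each, place a large ball of radius $s=d^{-2}/4$ and a small ball of radius $s/10$. Let $C$ be the union of the small balls, and let $v$ be its volume. Draw an instance uniformly from $C$ with probability $d^{-2}$, and otherwise uniformly from the large balls.

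The boundary has area $40d^3v$, so we may take $L=50d^3v$ and $B=2/(d^2v)$. Then $LB=100d$, and the original grid has $\lceil800d^{3/2}\rceil^d\le K$ cells. Hence $N=d^3K\ge4K\ln(2K)$ satisfies the original bound.

With probability tending to 1 as $d\to\infty$, the test instance $x_0$ lies at distance between $0.9s$ and $s$ from some center $z$, and so is negative. With probability at least $1-e^{-d}$, the small ball at $z$ contains a training instance, which is positive and within $1.1s$ of $x_0$. Any negative training instance $y$ this close to $x_0$ lies in the same large ball, so

$$\left|y-\tfrac{x_0+z}{2}\right|^2=\tfrac12|y-z|^2+\tfrac12|y-x_0|^2-\tfrac14|x_0-z|^2\le(0.95s)^2 .$$

The expected number of such $y$ is at most $d^3(0.95)^d\to0$. Thus the expected error of IB1 tends to 1.

**Third, the original powers of $\epsilon$, $L$, and $B$ can be restored with one further tool.** Stone's lemma states that, if $\mu$ has a density and $g\ge0$ is integrable, then the expected sum of $g$ over the $k$ nearest neighbors of $x_0$ is at most $k\kappa_d\,\mathbb E\,g(x_0)$. Here $\kappa_d$ depends only on $d$ (Stone, 1977; Devroye, Györfi, & Lugosi, 1996, Lemma 5.3).

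Let $g(x)$ be the volume of $\{z:|z-x|<2\alpha,\ c(z)\ne c(x)\}$ divided by the volume of a ball of radius $\alpha$. By (2), $\mathbb E\,g(x_0)\le2^{d+1}LB\alpha$. If $x$ and $y$ conflict, every point within $\alpha$ of $x$ is within $2\alpha$ of both and differs in class from one of them. Hence $g(x)+g(y)\ge1$, a pointwise bound of the kind used by Hajłasz (1996). A misclassified point outside $U_N$ conflicts with one of its $k$ nearest neighbors, so the last term of (3) may be replaced by $2^{d+1}(1+k\kappa_d)LB\alpha$. For fixed $d$, $k$, and $\delta$, it follows that $O\big(\epsilon^{-1}(1+LB/\epsilon)^d\big)$ instances suffice.

### 3.2 Convergence Theorems: Numeric Prediction

For numeric targets, coverage alone is enough, and the distribution is unrestricted.

**Definition 3.2** *A function $f:[0,1]^d\to\mathbb R$ has* slope bounded by $B>0$ *if $|f(x)-f(y)|\le B|x-y|$ for all $x$ and $y$.*

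**Theorem 3.3** *Let $f$ have slope bounded by $B$, let $\mu$ be arbitrary, and let $0<\alpha,\gamma,\delta<1$. If $N\ge N_0(\alpha/B,\gamma,\delta)$, then with probability at least $1-\delta$, IB1 predicts $f$ with error less than $\alpha$ outside a set of probability less than $\gamma$. This sample size is polynomially bounded in $1/\alpha$, $1/\gamma$, $\ln(1/\delta)$, $B$, and $k$.*

**Proof 3.3** Apply Lemma 2.1(b) at radius $\alpha/B$. If $x\notin U_N$, each of its $k$ nearest neighbors $y$ satisfies $|f(y)-f(x)|<\alpha$. Any weighted average of their values therefore differs from $f(x)$ by less than $\alpha$. ■

## 4 Conclusion

This paper derived the learnability of concepts by IB1 from two facts. At most $k$ instances per cell can be uncovered when they arrive, and two random instances rarely conflict. The first fact also gives the theorem for numeric functions. The second replaces the ribbon estimate, so that the main theorem holds under its stated hypothesis on boundary size alone. We have not determined the optimal sample size under that hypothesis, nor considered noisy instances.
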